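# The Geometry of the Arm Set in Fixed-Budget Differentially Private Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the feature vectors of a linear bandit determine the cost of $\varepsilon$-differential privacy ($\varepsilon$-DP) in fixed-budget best arm identification (BAI). The known hardness parameter is a non-private term plus a term proportional to $1/\varepsilon$, and it involves the features only through their number and their dimension $d$. For every arm set with an intercept, we show that the optimal error exponent for finding an arm within $\Delta$ of the best is $\Delta^2/G(\Delta/\varepsilon)$ up to absolute constants, where $G$ is the value of a convex design problem. We then determine, up to absolute constants, all functions $G$ that can occur. The coefficient of $1/(\varepsilon\Delta)$ in the hardness takes every order between $\sqrt d$ and $d$, and has order $\sqrt d$ for random sign features. The hardness is in general not a sum of two terms: it can exceed the sum of its non-private and high-privacy limits by a factor of order $d^{1/3}$, and by no more. Every fractional power of $1/\varepsilon$ occurs. Finally, we give a policy that needs no knowledge of the gaps and attains an instance-dependent version of this hardness at the price of a factor $\log d$, which we prove to be necessary.

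## 1 Introduction

In best arm identification, a decision maker samples several reward distributions and then names the one with the largest mean. With a fixed budget of samples, performance is measured by the rate at which the error probability decays. When the means are linear in known feature vectors, each sample is informative about many arms, and choosing the samples becomes a problem of experimental design.

**Motivation:** Without privacy, the worst-case version of this problem hardly depends on the features. By the theorem of Kiefer and Wolfowitz (1960), the best achievable maximum prediction variance is $d$ for every set spanning $\mathbb R^d$. Z. Chen et al. (2024) observed that a private policy must also control the influence of each reward, and therefore sampled from a basis of maximum absolute determinant (Max-Det). Their policy DP-BAI has error probability $\exp(-\Omega(T/((H_{\rm BAI}+H_{\rm pri})\log d)))$ for large budgets $T$, where

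$$H_{\rm BAI}=\max_{2\le i\le d^2\wedge K}\frac{i}{\Delta_{(i)}^2},\qquad H_{\rm pri}=\max_{2\le i\le d^2\wedge K}\frac{i}{\varepsilon\Delta_{(i)}}. \tag{1}$$

Their lower bound uses $K=d$ orthogonal features, where there is only one basis to choose. What happens on other arm sets? Is the cost of privacy the same for all of them, and is the hardness still the sum of a statistical term and a privacy term?

**Problem Setup:** We use the model and the privacy constraint of Z. Chen et al. (2024), but hold the arm set fixed and seek bounds that are tight for that set.

**Overview of Prior Works:** Non-private linear BAI rests on G-optimal and $\mathcal{XY}$-optimal designs (Soare et al., 2014; Fiez et al., 2019; Katz-Samuels et al., 2020; Yang and Tan, 2022). Private regret minimisation has kept G-optimal designs (Azize and Basu, 2022; Hanna et al., 2022; Charisopoulos et al., 2023). Luu (2026) obtains a regret term $\sqrt d/\varepsilon$, up to logarithms, under approximate joint privacy. That gain comes from hiding each person's arm, whereas here all pulls are public and privacy is pure.

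For unstructured arms, Azize et al. (2025) introduced a divergence that interpolates between relative entropy and total variation. Jourdan and Azize (2025) use it for fixed-confidence BAI, and K. Chen et al. (2026) use it with a fixed budget. Our change of measure is a version of their argument. A similar interpolation governs private simple hypothesis testing (Canonne et al., 2019).

The closest work in spirit is F. Chen et al. (2025), who show that private regression under a given covariate distribution depends on $L_1$ analogues of the covariance matrix. Their characterisation holds up to factors polynomial in $d$. We let the policy choose the covariates, and these factors are the subject of our study. Minimising variance subject to bounded influence is classical in robust statistics, including robust design (Müller, 1997). The range $[\sqrt d,d]$ is familiar for 1-summing norms and for total $\ell_1$ sensitivity (Woodruff and Yasuda, 2023). Kashin frames, which we use as arms, appear in private mean estimation (W.-N. Chen et al., 2020).

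**Our Contributions:** We answer both questions in the negative.

1. We define the *profile* $G$ of an arm set and prove that it determines the minimax error exponent, over all adaptive private policies, up to absolute constants (Theorems 4.6 and 4.8).
2. We classify all profiles (Theorem 4.4). In particular, the largest possible failure of additivity is $\Theta(d^{1/3})$ (Corollary 4.5). The lower bounds for the arm sets we construct hold for exact BAI with nearly equal gaps (Theorem 4.9).
3. We give a policy whose hardness parameter is at most $4(H_{\rm BAI}+H_{\rm pri})$ on every instance and can be smaller by a factor of order $d^{3/2}$ (Theorem 4.7 and Section 5). Its factor $\log d$ is necessary even when the gaps are nearly equal.

## 2 Notations and Preliminaries

There are $K$ arms with known features $\mathbf a_1,\dots,\mathbf a_K$ that span $\mathbb R^d$, where $d\ge2$. Repetitions are allowed. An instance $v$ gives arm $k$ independent rewards in $[0,1]$ with mean $\mu_k=\mathbf a_k^\top\boldsymbol\theta^*$. The gaps are $\Delta_k=\max_j\mu_j-\mu_k$, sorted as $0=\Delta_{(1)}\le\Delta_{(2)}\le\cdots$. Put $S(x)=\{k:\Delta_k\le x\}$. Let $\mathcal P$ be the set of instances with a unique best arm $i^*$.

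The arm set has an *intercept* if some $\boldsymbol\theta$ satisfies $\mathbf a_k^\top\boldsymbol\theta=1$ for all $k$. This holds for unstructured bandits and for any model with a constant feature. We need it only for lower bounds. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

**The Fixed-Budget Regime:** A policy $\pi$ adaptively pulls arms $A_1,\dots,A_T$, observes rewards $Y_1,\dots,Y_T$, and recommends an arm $\hat I_T$. We write $N_k$ for the total number of pulls of arm $k$.

**The $\varepsilon$-Differential Privacy Constraint:** The input is a table $\mathbf x\in[0,1]^{K\times T}$, and the $s$th pull of arm $k$ returns $x_{k,s}$. A policy is $\varepsilon$-DP if changing one entry of the table multiplies the probability of any event about $(A_1,\dots,A_T,\hat I_T)$ by at most $e^\varepsilon$. Throughout, $0<\varepsilon\le1$.

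## 3 Our Methodology

Sampling error depends on the variance of an estimator, while the noise needed for privacy depends on its sensitivity to one reward. We choose the design and the estimators together so as to control both.

**The Variance–Sensitivity Design:**

**Definition 3.1.** A *scheme* for $S\subseteq[K]$ consists of a probability vector $w$ on $[K]$ and vectors $f^{ij}\in\mathbb R^K$ for $i,j\in S$, such that

$$\sum_k w_kf^{ij}_k\,\mathbf a_k=\mathbf a_i-\mathbf a_j .$$

Its *variance* is $\sigma^2=\max_{i,j}\sum_kw_k(f_k^{ij})^2$ and its *sensitivity* is $b=\max_{i,j}\|f^{ij}\|_\infty$. Its *cost at accuracy* $x>0$ is $\max\{\sigma^2/x^2,\ b/(\varepsilon x)\}$. Optimising over schemes for $S$, define for $\tau>0$

$$G_S(\tau)=\min\,\max\{\sigma^2,\tau b\},\qquad \rho_S=\inf\sigma^2,\qquad \kappa_S=\min b,\qquad H_S(x)=\frac{G_S(x/\varepsilon)}{x^2}.$$

We omit the subscript when $S=[K]$, and call $G$ the *profile* of the arm set.

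The minima exist by compactness, and $H_S(x)$ is the least cost at accuracy $x$. A scheme attaining $G_S(\tau)$ is called *$\tau$-optimal*. It can be found by a second-order cone program: minimise $\sum_kn_k$ subject to $\sum_kc_k^{ij}\mathbf a_k=\mathbf a_i-\mathbf a_j$, $\sum_k(c_k^{ij})^2/n_k\le1$ and $\tau|c_k^{ij}|\le n_k$. Then take $w_k\propto n_k$ and $w_kf_k^{ij}=c_k^{ij}$.

To *run* a scheme for $n$ rounds, draw $n$ arms independently from $w$ and compute

$$\hat\delta_{ij}=\frac1n\sum_{t}f^{ij}_{A_t}Y_t,\qquad i,j\in S.$$

This is unbiased for $\delta_{ij}=\mu_i-\mu_j$. Put $\lambda=\varepsilon n/(2b)$.

### 3.1 The VS-Select Policy

Given a target accuracy $\Delta$, run a $(\Delta/\varepsilon)$-optimal scheme for $[K]$ for $n=T$ rounds. Recommend arm $i$ with probability proportional to $\exp(-\lambda\max_j\hat\delta_{ji})$. This last step is the exponential mechanism (McSherry and Talwar, 2007).

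### 3.2 The VS-Elim Policy

The best scheme depends on the unknown size of the gaps. Our second policy therefore moves through the values of $\tau$ as it eliminates arms.

**Policy-Specific Notations:** Let $L=\lceil\log_2(8d)\rceil$, $M=4L$ and $n=\lfloor T/M\rfloor$, and assume $T\ge M$. Set

$$\tau_p=\begin{cases}2d,&p\le L+1,\\ \tau_{p-1}/2,&L+1<p\le3L,\\ \tau_{3L},&p>3L.\end{cases}$$

Then $\tau_{3L}\le1/\sqrt d$. For $|S|\ge2$ put $\bar\kappa_S=\max\{\kappa_S,1\}$ and $\bar\rho_S=\max\{\rho_S,1\}$. For singletons put $\bar\kappa_S=\bar\rho_S=0$. Let $W_S$ be the subspace $\{((\mathbf a_i-\mathbf a_j)^\top\boldsymbol\theta)_{i,j\in S}:\boldsymbol\theta\in\mathbb R^d\}$.

**Policy Description:** Start with the active set $S=[K]$. For $p=1,\dots,M$, as long as $|S|\ge2$, do the following.

1. Run a $\tau_p$-optimal scheme for $S$ for $n$ rounds.
2. Draw $\tilde\delta\in W_S$ with density proportional to $\exp(-\lambda\|\tilde\delta-\hat\delta\|_\infty)$. If $W_S=\{0\}$, set $\tilde\delta=0$.
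3. Sort $S$ in increasing order of $\tilde\Delta_i=\max_{j\in S}\tilde\delta_{ji}$. A *prefix* is a nonempty initial segment of this order.
4. Replace $S$ by a prefix, chosen as follows.
   - *Stage 1* ($p\le L$): the longer of $\{i:\tilde\Delta_i\le2d\varepsilon\}$ and the longest prefix $P$ with $\bar\kappa_P\le\bar\kappa_S/2$.
   - *Stage 2* ($L<p\le3L$): the set $\{i:\tilde\Delta_i\le\varepsilon\tau_p/2\}$.
   - *Stage 3* ($p>3L$): the longest prefix $P$ with $\bar\rho_P\le\bar\rho_S/2$.

The active set is never empty, since $\min_i\tilde\Delta_i=0$. Also $\bar\rho_S\le4d<2^L$ by Lemma 4.2 below, so exactly one arm remains at the end. Recommend it. Unused rounds are spent on arm 1 and their rewards are ignored.

*Remark 1.* Step 2 is a variant of the $K$-norm mechanism (Hardt and Talwar, 2010). Elimination at geometric thresholds follows Fiez et al. (2019). Halving a design value in place of the number of arms is due to Katz-Samuels et al. (2020).

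## 4 Theoretical Results

All proofs are in the supplementary material.

**Proposition 4.1.** *VS-Select and VS-Elim are $\varepsilon$-DP.*

### 4.1 The Hardness Parameter

**Lemma 4.2.** *For every arm set and every nonempty $S\subseteq[K]$:*

- *(a) $G_S(\tau)$, $\rho_S$ and $\kappa_S$ are nondecreasing in $S$. In $\tau$, the function $G_S(\tau)$ is nondecreasing and $G_S(\tau)/\tau$ is nonincreasing.*
- *(b) $\max\{\rho_S,\kappa_S\tau\}\le G_S(\tau)\le\kappa_S\max\{\kappa_S,\tau\}$. In particular, $G_S(\tau)=\kappa_S\tau$ for $\tau\ge\kappa_S$.*
- *(c) $G_S(\tau)\le\min\{2|S|,4d\}\max\{1,\tau\}$, $\rho_S\le4d$ and $\kappa_S\le2d$.*
- *(d) $G_S(\tau)\le2\max\{\rho_S,1\}$ for $\tau\le1/\sqrt d$.*
- *(e) $\rho\ge d-1$ and $\kappa\ge\sqrt{d-1}$.*

Thus $H(\Delta)\asymp\rho/\Delta^2\asymp d/\Delta^2$ when $\varepsilon\ge\Delta$, and $H(\Delta)=\kappa/(\varepsilon\Delta)$ when $\varepsilon\le\Delta/\kappa$. Our main structural result says that, up to constants, the lemma lists all the restrictions on a profile.

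**Definition 4.3.** A function $g:(0,\infty)\to(0,\infty)$ is *$m$-admissible* if

- $g(\tau)$ is nondecreasing and $g(\tau)/\tau$ is nonincreasing;
- $g(\tau)=m$ for $\tau\le1$;
- there is $q\ge1$ such that $g(\tau)=q\tau$ for all $\tau\ge q$.

**Theorem 4.4 (Classification).** *Let $m=d-1$.*

- *(a) For every arm set in $\mathbb R^d$ there is an $m$-admissible $g$ with $g\le G\le8g$.*
- *(b) For every $m$-admissible $g$ there is an arm set $\mathcal A_g$ in $\mathbb R^d$, with an intercept and $O(d\log d)$ arms, whose profile satisfies $g/4\le G\le Cg$.*

**Corollary 4.5 (Failure of additivity).** *For every arm set and all $\Delta,\varepsilon$,*

$$\frac12\Big(\frac{\rho}{\Delta^2}+\frac{\kappa}{\varepsilon\Delta}\Big)\le H(\Delta)\le8d^{1/3}\Big(\frac{\rho}{\Delta^2}+\frac{\kappa}{\varepsilon\Delta}\Big).$$

*In every dimension, some arm set with an intercept attains the upper bound, up to an absolute constant, at $\varepsilon=\Delta/(d-1)^{1/3}$.*

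For an instance $v\in\mathcal P$, we define

$$H^\circ(v)=\max_{x\ge\Delta_{(2)}}H_{S(x)}(x),\qquad H^\star(v)=\max\Big\{H^\circ(v),\ \frac1{\Delta_{(2)}^2},\ \frac1{\varepsilon\Delta_{(2)}}\Big\}.$$

Since $H_S(x)$ is nonincreasing in $x$, the first maximum is attained at a gap. We have

$$H^\star(v)\le H(\Delta_{(2)})\qquad\text{and}\qquad H^\star(v)\le4(H_{\rm BAI}+H_{\rm pri}).\tag{2}$$

The first inequality follows from Lemma 4.2(a), (b) and (e). For the second, put $i=\min\{|S(x)|,d\}$. Then $x\ge\Delta_{(i)}$, and Lemma 4.2(c) gives $H_{S(x)}(x)\le4i\max\{x^{-2},(\varepsilon x)^{-1}\}$.

### 4.2 Upper Bounds on the Error Probability

**Theorem 4.6.** *For every instance, every $\Delta>0$ and every $T\ge1$, VS-Select satisfies*

$$\mathbb P_v(\Delta_{\hat I_T}\ge\Delta)\le3K^2\exp\Big(-\frac{T}{38H(\Delta)}\Big).$$

**Theorem 4.7.** *For every $v\in\mathcal P$ and every $T\ge M$, VS-Elim satisfies*

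$$\mathbb P_v(\hat I_T\ne i^*)\le M(2K^2+2^d)\exp\Big(-\frac{\lfloor T/M\rfloor}{2400\,H^\star(v)}\Big).$$

Since $M=O(\log d)$, it follows from (2) that this exponent is, up to a constant, at least the one guaranteed for DP-BAI.

### 4.3 Lower Bounds on the Error Probability

**Theorem 4.8.** *Fix an arm set with an intercept, a budget $T$ and an $\varepsilon$-DP policy.*

*(a) For every $\Delta\in(0,1/8]$ there is a Bernoulli instance $v$, possibly with ties, such that*

$$\mathbb P_v(\Delta_{\hat I_T}\ge\Delta)\ge\frac14\exp\Big(-\frac{96T}{H(\Delta)}\Big).$$

*(b) Let $v\in\mathcal P$ be a Bernoulli instance with means in $[9/20,1/2]$, and suppose $\mathbb P_v(\hat I_T=i^*)\ge1/2$. There is a Bernoulli instance $v'$ with $|\mu'_{i^*}-\mu'_k-\Delta_k|\le2\Delta_k$ for all $k$, in which arm $i^*$ has gap at least $\Delta_{(2)}$, such that*

$$\mathbb P_{v'}(\hat I_T=i^*)\ge\frac14\exp\Big(-\frac{384T}{H^\circ(v)}\Big).$$

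*Here $i^*$, $\Delta_k$ and $\Delta_{(2)}$ refer to $v$.*

Theorems 4.6 and 4.8(a) settle the minimax problem on every arm set with an intercept. For $\Delta\le1/8$ and $\eta\le\min\{1/K,1/16\}$, the least budget that guarantees a gap below $\Delta$ with probability $1-\eta$ is

$$T\asymp\frac{G(\Delta/\varepsilon)}{\Delta^2}\log\frac1\eta .$$

On the arm sets $\mathcal A_g$, the lower bound also holds for exact identification. Let $\mathcal P_\Delta\subset\mathcal P$ consist of the instances whose nonzero gaps all lie in $[\Delta,3\Delta]$. For $\alpha\in[0,1]$, define the $m$-admissible function

$$g_\alpha(\tau)=\max\{m,\ m\tau^\alpha,\ q\tau\},\qquad q=m^{1/(2-\alpha)}.\tag{3}$$

**Theorem 4.9.** *Let $m=d-1\ge2$ and $T\ge1$.*

*(a) For every $m$-admissible $g$, every $\varepsilon$-DP policy on $\mathcal A_g$ and every $\Delta\in(0,1/8]$, some $v\in\mathcal P_\Delta$ satisfies*

$$\mathbb P_v(\hat I_T\ne i^*)\ge\frac14\exp\Big(-\frac{96T\Delta^2}{g(\Delta/\varepsilon)}\Big).$$

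*(b) Let $g=g_{1/2}$ and $\varepsilon\le m^{-2/3}/8$. For every $\varepsilon$-DP policy on $\mathcal A_g$ there are $\Delta\in[\varepsilon,1/8]$ and $v\in\mathcal P_\Delta$ with*

$$\mathbb P_v(\hat I_T\ne i^*)\ge\frac14\exp\Big(-\frac{CT}{H^\star(v)\log d}\Big).$$

Part (b) shows that the logarithm in Theorem 4.7 cannot be removed. The logarithms in the lower bounds of Carpentier and Locatelli (2016) and Z. Chen et al. (2024) come from instances with gaps of many different sizes. Here the gaps agree within a factor of three. The loss arises because each scale of $\Delta/\varepsilon$ calls for a different design.

*Remark 2.* Theorem 4.8(b) is a two-point bound. The error occurs at the neighbour $v'$, whose own hardness may exceed that of $v$. We do not claim a lower bound at $v$ itself, nor a matching bound when $H^\star(v)$ is much larger than $H^\circ(v)$.

## 5 Examples

We illustrate the results with cases that can be computed by hand.

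**Max-Det Collections:** Consider a scheme for $[K]$ supported on a basis. Some arm $i$ in the basis has $w_i\le1/d$. For another basis arm $j$, uniqueness of coordinates forces $w_if_i^{ij}=1$, so $b\ge d$. In a Max-Det basis all coordinates of all arms lie in $[-1,1]$ by Cramer's rule, so uniform weights give $b\le2d$. Max-Det therefore has the best sensitivity among bases, up to a factor of two. When $K=d$ this gives $G(\tau)\asymp d\max\{1,\tau\}$, in agreement with (1).

**Random Features:** Designs with larger support typically do much better.

**Proposition 5.1.** *Let $\mathbf a_k=(1,\xi_k)$, with $\xi_1,\dots,\xi_K$ independent and uniform on $\{-1,1\}^{d-1}$. With probability at least $1-10\sqrt{d/K}$, the features span $\mathbb R^d$ and $\kappa\le4\sqrt d$. In that case, for all $\Delta$ and $\varepsilon$,*

$$H(\Delta)\asymp\frac{d}{\Delta^2}+\frac{\sqrt d}{\varepsilon\Delta}.$$

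For these features privacy costs only a constant factor down to $\varepsilon=\Delta/\sqrt d$. For orthogonal features the threshold is $\varepsilon\asymp\Delta$.

The same formula holds on $\mathcal A_{g_0}$, and it is unaffected by repeating suboptimal arms until $K\ge d^2$. On $\mathcal P_\Delta$ we then have $H_{\rm pri}\ge d^2/(3\varepsilon\Delta)$, whereas $H^\star\le C\sqrt d/(\varepsilon\Delta)$ for $\varepsilon\le\Delta/\sqrt d$.

**Fractional Powers:** On $\mathcal A_{g_\alpha}$, Theorem 4.4 gives

$$H(\Delta)\asymp\frac{d}{\Delta^{2-\alpha}\varepsilon^{\alpha}}\qquad\text{for }\ \Delta m^{-1/(2-\alpha)}\le\varepsilon\le\Delta .$$

By Theorems 4.6 and 4.9(a), this is the minimax hardness of exact BAI over $\mathcal P_\Delta$ when $d\ge3$ and $\Delta\le1/8$.

## 6 Conclusions and Future Work

Without privacy, the dimension determines the minimax hardness of an arm set. With privacy, the hardness is described by a function of $\Delta/\varepsilon$, and every admissible function occurs. Additivity fails when no single scheme has both near-optimal variance and near-optimal sensitivity.

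We have not optimised the constants or studied the cost of the sampling step in VS-Elim. It would be useful to compute the profiles of combinatorial arm sets, such as paths and matchings, and to decide whether they are additive.

---

# Supplementary Material

## A Useful Facts

Write $V(w)=\sum_kw_k\mathbf a_k\mathbf a_k^\top$.

**Lemma A.1** (Kiefer and Wolfowitz, 1960). *There is a probability vector $w^G$ such that $V(w^G)$ is invertible and $\mathbf a_k^\top V(w^G)^{-1}\mathbf a_k\le d$ for all $k$.*

**Lemma A.2** (Bernstein's inequality). *Let $\bar Z$ be the average of $n$ i.i.d. variables with variance at most $\sigma^2$ and absolute value at most $b$. Then $\mathbb P(|\bar Z-\mathbb E\bar Z|\ge y)\le2\exp(-ny^2/(2\sigma^2+4by/3))$.*

**Lemma A.3** (Kashin, 1977; see Ball, 1997, Lecture 4). *There is an absolute constant $C_0\ge1$ such that, for every $s\ge1$, some unit vectors $\phi_1,\dots,\phi_{2s}\in\mathbb R^s$ satisfy $\sum_k|\phi_k^\top\theta|\ge\sqrt s\,\|\theta\|_2/C_0$ for all $\theta$. Equivalently, by comparing support functions, every $y\in\mathbb R^s$ can be written as $\sum_k\gamma_k\phi_k$ with $|\gamma_k|\le C_0\|y\|_2/\sqrt s$.*

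## B Proof of Proposition 4.1

Fix two tables that differ in one entry. For VS-Elim, enlarge the output to include the vectors $\tilde\delta$. Its density is a product, over the phases, of the probabilities of the arms drawn and the conditional density of $\tilde\delta$. Given the earlier output, the arm probabilities do not depend on the table.

For a fixed output, the differing entry is read at most once. In the phase that reads it, $\hat\delta$ changes by at most $b/n$ in the supremum norm. The unnormalised density and its normalising constant each change by a factor of at most $e^{\lambda b/n}=e^{\varepsilon/2}$. All other factors agree, so integration proves the claim.

The same argument applies to VS-Select, whose scores $\max_j\hat\delta_{ji}$ change by at most $b/T$. ∎

## C Proofs of Lemma 4.2 and Proposition 5.1

*Proof of Lemma 4.2.* Part (a) and the lower bound in (b) follow from the definitions. The upper bound in (b) holds because $\sigma^2\le b^2$ for every scheme.

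(c) The uniform distribution on $S$, with $f^{ij}=|S|(e_i-e_j)$, has $\sigma^2\le2|S|$ and $b\le|S|$. Next, when $V(w)$ is invertible, the choice $f_k^{ij}=y^\top V(w)^{-1}\mathbf a_k$ with $y=\mathbf a_i-\mathbf a_j$ is a scheme. It satisfies

$$\sum_kw_k(f^{ij}_k)^2=\|y\|^2_{V(w)^{-1}},\qquad|f_k^{ij}|\le\|y\|_{V(w)^{-1}}\|\mathbf a_k\|_{V(w)^{-1}}.\tag{4}$$

Taking $w=w^G$ gives $\sigma^2\le4d$ and $b\le2d$.

(d) By the Cauchy–Schwarz inequality, every scheme for $S$ satisfies

$$((\mathbf a_i-\mathbf a_j)^\top\boldsymbol\theta)^2\le\sigma^2\,\boldsymbol\theta^\top V(w)\boldsymbol\theta\qquad(i,j\in S,\ \boldsymbol\theta\in\mathbb R^d).\tag{5}$$

For $w'=(w+w^G)/2$, it follows that $\|\mathbf a_i-\mathbf a_j\|^2_{V(w')^{-1}}\le2\sigma^2$. Also $\|\mathbf a_k\|^2_{V(w')^{-1}}\le2d$. By (4), some scheme has variance at most $2\sigma^2$ and sensitivity at most $2\sigma\sqrt d$. For $\tau\le1/\sqrt d$ this gives $G_S(\tau)\le2\max\{\sigma^2,1\}$. Now take the infimum over schemes.

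(e) Take a scheme for $[K]$ and put $V=V(w)$. If $\boldsymbol\theta^\top V\boldsymbol\theta=0$, then the numbers $\mathbf a_k^\top\boldsymbol\theta$ vanish on the support of $w$ and are all equal by (5). Hence $\boldsymbol\theta=0$, and $V$ is invertible. Let $\bar{\mathbf a}=\sum_kw_k\mathbf a_k$. By (5) and convexity, $\|\mathbf a_i-\bar{\mathbf a}\|_{V^{-1}}\le\sigma$ for every $i$. Since $\bar{\mathbf a}\bar{\mathbf a}^\top\preceq V$,

$$\sigma^2\ge\sum_iw_i\|\mathbf a_i-\bar{\mathbf a}\|_{V^{-1}}^2=d-\|\bar{\mathbf a}\|_{V^{-1}}^2\ge d-1 .$$

Finally, $\kappa^2\ge\rho$ because $b^2\ge\sigma^2$. ∎

*Proof of Proposition 5.1.* The set $\{\sum_kw_kf_k\mathbf a_k:\|f\|_\infty\le b\}$ has support function $b\sum_kw_k|\mathbf a_k^\top\boldsymbol\theta|$. So $\kappa\le b$ if and only if some $w$ satisfies

$$\max_{i,j}|(\mathbf a_i-\mathbf a_j)^\top\boldsymbol\theta|\le b\sum_kw_k|\mathbf a_k^\top\boldsymbol\theta|\quad\text{for all }\boldsymbol\theta.\tag{6}$$

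This is the domination inequality of Pietsch (1967), and it identifies $\kappa$ as a 1-summing norm.

Khinchin's inequality (Szarek, 1976) gives $\mathbb E|\mathbf a_1^\top\boldsymbol\theta|\ge\|\boldsymbol\theta\|_2/\sqrt2$. Let

$$Z=\sup_{\|\boldsymbol\theta\|_2\le1}\Big(\mathbb E|\mathbf a_1^\top\boldsymbol\theta|-\frac1K\sum_k|\mathbf a_k^\top\boldsymbol\theta|\Big)\ge0.$$

By symmetrisation and contraction (Boucheron et al., 2013, Chapter 11), $\mathbb EZ\le\frac2K\mathbb E\|\sum_k\zeta_k\mathbf a_k\|_2\le2\sqrt{d/K}$, where the $\zeta_k$ are independent signs. By Markov's inequality, $Z\le1/5$ with probability at least $1-10\sqrt{d/K}$.

On this event, $\frac1K\sum_k|\mathbf a_k^\top\boldsymbol\theta|\ge\|\boldsymbol\theta\|_2/2$ for all $\boldsymbol\theta$. Hence the features span $\mathbb R^d$, and (6) holds with uniform $w$ and $b=4\sqrt d$. The formula for $H(\Delta)$ follows from Lemma 4.2(b) and (e). ∎

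## D Proofs of Theorem 4.4 and Corollary 4.5

From now on, write $\psi(u)=\min\{u^2,\varepsilon|u|\}$. This function is nondecreasing in $|u|$, and $\psi(su)\le s^2\psi(u)$ for $s\ge1$.

*Proof of Theorem 4.4(a).* Put $g(\tau)=\min\{G(\tau),\,m\max\{1,\tau\}\}$. Lemma 4.2 gives both monotonicity properties and $g=m$ on $(0,1]$. It also gives $g\le G\le8g$, since $4d\le8m$. If $\kappa\le m$, then $g(\tau)=\kappa\tau$ for $\tau\ge\kappa$, and $\kappa\ge1$. If $\kappa>m$, then $g(\tau)=m\tau$ for $\tau\ge m$. So $q=\min\{\kappa,m\}$ works. ∎

*Proof of Theorem 4.4(b).* **Construction.** We have $q=g(q)/q\le g(1)=m$. Let $J=\lfloor\log_2q\rfloor$, and write $\Gamma_\ell=g(2^\ell)$ for $0\le\ell\le J$. Admissibility gives $m\le\Gamma_\ell\le m2^\ell$ and $\Gamma_\ell\ge q2^\ell\ge4^\ell$. Therefore $m4^\ell/\Gamma_\ell\in[1,m]$. Define

$$s_\ell=\lceil m4^\ell/\Gamma_\ell\rceil\le m,\qquad\beta_\ell=\tfrac12\sqrt{m/\Gamma_\ell}\le\tfrac12 .$$

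Since $m4^\ell/\Gamma_\ell\le s_\ell\le2m4^\ell/\Gamma_\ell$,

$$\beta_\ell\sqrt{s_\ell}\ge\frac{m2^\ell}{2\Gamma_\ell},\qquad\beta_\ell\sqrt{2s_\ell}\le\frac{m2^\ell}{\Gamma_\ell}.\tag{7}$$

For each $\ell$, partition $[m]$ into blocks with sizes in $[s_\ell,2s_\ell)$. On each block $B$, take the $2|B|$ unit vectors $\phi\in\mathbb R^B\subseteq\mathbb R^m$ of Lemma A.3. The resulting $4m$ vectors $\pm\beta_\ell\phi$ are the *probes of level $\ell$*.

The arms of $\mathcal A_g$ are the vectors $(1,z)$, where $z$ is $0$, one of $e_1,\dots,e_m$, or a probe. They span $\mathbb R^d$, have an intercept, and number $m+1+4m(J+1)$. We identify an arm with its vector $z$, and assign $0,e_1,\dots,e_m$ to level $0$.

**Upper bound on $G$.** Fix $\ell$ and let $w$ be uniform on the probes of level $\ell$. A difference of two arms has the form $(0,y)$ with $\|y\|_2\le2$. Applying Lemma A.3 on each block gives $y=\sum_\phi\gamma_\phi\phi$ with

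$$|\gamma_\phi|\le2C_0/\sqrt{s_\ell},\qquad\sum_\phi\gamma_\phi^2\le2C_0^2\|y\|_2^2\le8C_0^2 .$$

Give the arm $\pm\beta_\ell\phi$ the coefficient $f=\pm2m\gamma_\phi/\beta_\ell$, and give all other arms the coefficient $0$. The first coordinates cancel, so this is a scheme. By (7),

$$\sigma^2\le\frac{16mC_0^2}{\beta_\ell^2}=64C_0^2\Gamma_\ell,\qquad b\le\frac{4mC_0}{\beta_\ell\sqrt{s_\ell}}\le\frac{8C_0\Gamma_\ell}{2^\ell}.$$

Thus $G(\tau)\le64C_0^2\,\Gamma_\ell\max\{1,\tau/2^\ell\}$ for every $\ell$. Take the largest $\ell\le J$ with $2^\ell\le\max\{1,\tau\}$.

- If $\tau<2^{\ell+1}$, then $\Gamma_\ell\max\{1,\tau/2^\ell\}\le2g(\tau)$.
- Otherwise $\ell=J$ and $\tau\ge2^{J+1}>q$, so $\Gamma_J\tau/2^J\le2q\tau=2g(\tau)$.

Hence $G\le128C_0^2g$.

**Lower bound on $G$.** Fix $\Delta>0$ and put $\tau=\Delta/\varepsilon$. For $r\in[m]$, let $u^r(z)=2\Delta z_r$. Every arm $z$ of level $\ell$ satisfies

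$$\sum_{r=1}^m\psi(u^r(z))\le\min\{4\Delta^2\|z\|_2^2,\ 2\varepsilon\Delta\|z\|_1\}\le\frac{4m\Delta^2}{\Gamma_\ell\max\{1,\tau/2^\ell\}}\le\frac{4m\Delta^2}{g(\tau)}.\tag{8}$$

For a probe, the middle step uses $\|z\|_2=\beta_\ell$, $\|z\|_1\le\beta_\ell\sqrt{2s_\ell}$ and (7). For the other arms it uses $\|z\|_1\le1$ and $\Gamma_0=m$. The last step follows from the monotonicity properties of $g$.

Take a scheme with cost $h$ at accuracy $\Delta$. Let $f$ be its vector for the pair $(e_r,0)$, and put $R_r=h\sum_zw_z\psi(u^r(z))$. Apply the Cauchy–Schwarz inequality to the arms with $|u^r(z)|\le\varepsilon$, and the sensitivity bound to the rest. This gives

$$2\Delta=\sum_zw_zf_zu^r(z)\le\Delta\sqrt{R_r}+\Delta R_r .$$

So $R_r\ge1$. Summing over $r$ and using (8) gives $m\le4mh\Delta^2/g(\tau)$. Hence $G(\tau)\ge g(\tau)/4$. ∎

*Proof of Corollary 4.5.* Put $\tau=\Delta/\varepsilon$ and $B=\rho+\kappa\tau$. Lemma 4.2 gives $G(\tau)\ge B/2$ and $B\ge d/2$. If $\tau\le1$, then $G(\tau)\le4d\le8B$. If $\tau\ge\kappa$, then $G(\tau)=\kappa\tau\le B$. In between, $G(\tau)\le4d\tau$ and $G(\tau)\le\kappa^2$, so

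$$G(\tau)^3\le(4d\tau)^2\kappa^2\le16d^2B^2\le32dB^3.$$

For sharpness, take $q=m^{2/3}$ and the admissible function

$$g(\tau)=\min\big\{m\max\{1,\tau\},\ q\max\{q,\tau\}\big\}.$$

On $\mathcal A_g$ we have $\rho\le4d$ and $\kappa=\lim_{\tau\to\infty}G(\tau)/\tau\le Cq$. At $\tau=m^{1/3}$ this gives $B=O(m)$, while $G(\tau)\ge m^{4/3}/4$. ∎

## E Proofs of Theorems 4.6 and 4.7

**Lemma E.1.** *Run, for $n$ rounds, a scheme for $S$ whose cost at accuracy $x$ is at most $h$. For $0<\alpha\le1/4$,*

$$\mathbb P(\|\hat\delta-\delta\|_\infty\ge\alpha x)\le2K^2\exp\Big(-\frac{3\alpha^2n}{7h}\Big).\tag{9}$$

*The private vector $\tilde\delta$ of VS-Elim satisfies*

$$\mathbb P(\|\tilde\delta-\delta\|_\infty\ge x/2)\le(2K^2+2^d)\exp\Big(-\frac n{600h}\Big).\tag{10}$$

*Proof.* The summands of $\hat\delta_{ij}$ are i.i.d. Their variance is at most $hx^2$, and their absolute value is at most $h\varepsilon x\le hx$. Lemma A.2 and a union bound give (9).

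For (10), we may assume $W_S\ne\{0\}$. Condition on a value of $\hat\delta$ with $\|\hat\delta-\delta\|_\infty<x/16$. Let $\nu$ be the law on $W_S$ with density proportional to $\exp(-\lambda\|z-\delta\|_\infty)$. The density of $\tilde\delta$ is at most $e^{\lambda x/8}$ times that of $\nu$.

Since $\delta\in W_S$, a change of scale gives $\int e^{\lambda\|z-\delta\|_\infty/2}\,\nu(dz)=2^{\dim W_S}\le2^d$. By Markov's inequality and $\lambda\ge n/(2hx)$, the conditional probability of the event in (10) is at most

$$2^de^{\lambda x/8-\lambda x/4}\le2^de^{-n/(16h)}.$$

Add (9) with $\alpha=1/16$. ∎

*Proof of Theorem 4.6.* Apply (9) with $x=\Delta$, $h=H(\Delta)$ and $\alpha=1/4$. Outside an event of probability $2K^2e^{-T/(38h)}$, each score $\max_j\hat\delta_{ji}$ is within $\Delta/4$ of $\Delta_i$. The score of an arm with $\Delta_i\ge\Delta$ then exceeds that of a best arm by at least $\Delta/2$. Such arms are selected with total probability at most $Ke^{-\lambda\Delta/2}\le Ke^{-T/(4h)}$. ∎

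*Proof of Theorem 4.7.* Write $H^\star=H^\star(v)$. For every $x>0$,

$$H_{S(x)}(x)\le H^\star,\qquad\bar\kappa_{S(x)}\le H^\star\varepsilon x,\qquad\bar\rho_{S(x)}\le H^\star x^2.\tag{11}$$

For $x<\Delta_{(2)}$ the left sides are zero. For $x\ge\Delta_{(2)}$, use the definition of $H^\star$ and Lemma 4.2(b).

To each phase we attach an accuracy $x$, determined by the instance and the past. Call the phase *good* if $\|\tilde\delta-\delta\|_\infty<x/2$. We prove two claims by induction, assuming that all earlier phases were good:

- (i) the scheme in use has cost at most $4H^\star$ at accuracy $x$;
- (ii) if the current phase is good, then $i^*$ survives it.

The theorem then follows from (10), applied conditionally on the past, and a union bound over the phases.

Let $S\ni i^*$ be the current active set and $S'$ the next. In a good phase, $|\tilde\Delta_i-\Delta_i|<x/2$ for all $i\in S$. In particular $\tilde\Delta_{i^*}<x/2$, and the prefix $P^*$ ending at $i^*$ is contained in $S(x)$.

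**Stage 1.** Let $x_0=2d\varepsilon$ and $x=\max\{x_0,\ \bar\kappa_S/(2H^\star\varepsilon)\}$. Since $\kappa_S\le2d$, we have $G_S(2d)=2d\kappa_S$. The scheme therefore has $\sigma^2\le2d\kappa_S$ and $b\le\kappa_S$. Its cost at $x\ge x_0$ is at most $\kappa_S/(\varepsilon x)\le2H^\star$, which proves (i).

Suppose the phase is good. If $x=x_0$, then $i^*$ survives because $\tilde\Delta_{i^*}<x_0$. Otherwise it survives because $\bar\kappa_{P^*}\le H^\star\varepsilon x=\bar\kappa_S/2$ by (11). This proves (ii).

The prefix $\{i:\tilde\Delta_i\le x_0\}$ lies in $S(x_0+x/2)$, and $x_0+x/2\le\max\{2x_0,x\}$. By (11), whichever prefix is kept,

$$\bar\kappa_{S'}\le\max\{2H^\star\varepsilon x_0,\ \bar\kappa_S/2\}.$$

Initially $\bar\kappa_S\le2d<2^L$. So after $L$ good phases, either one arm remains or $\kappa_S\le2H^\star\varepsilon x_0$. In the latter case $H_S(x_0)=\kappa_S/(\varepsilon x_0)\le2H^\star$.

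**Stage 2.** Let $x=\varepsilon\tau_p$, so that the scheme has cost $H_S(x)$. In the first phase $x=x_0$, and (i) has just been shown. A good phase keeps $i^*$ and gives $S'\subseteq S(x)$. Thus

$$H_{S'}(x/2)\le4H_{S(x)}(x)\le4H^\star,$$

which is (i) for the next phase of this stage. At the end of the stage, $S\subseteq S(x_1)$, where $x_1=\varepsilon\tau_{3L}$.

**Stage 3.** Let $x=\sqrt{\bar\rho_S/(2H^\star)}$. Since $S\subseteq S(x_1)$, (11) gives $x\le x_1$. By Lemma 4.2(d), the cost at $x$ is

$$\frac{\max\{\sigma^2,(x/\varepsilon)b\}}{x^2}\le\frac{G_S(\tau_{3L})}{x^2}\le\frac{2\bar\rho_S}{x^2}=4H^\star.$$

In a good phase, $\bar\rho_{P^*}\le H^\star x^2=\bar\rho_S/2$, so $i^*$ survives. ∎

## F Proofs of Theorems 4.8 and 4.9

Let $P_\mu$ be the law of $(A_1,\dots,A_T,\hat I_T)$ when the rewards are Bernoulli with mean vector $\mu$. This is defined whether or not $\mu$ lies in the linear model. The next lemma follows the approach of Azize et al. (2025) and Jourdan and Azize (2025).

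**Lemma F.1.** *Let the policy be $\varepsilon$-DP, and let $\mu,\mu'\in[1/4,3/4]^K$. Put $w_k=\mathbb E_\mu[N_k]/T$. If $P_\mu(E)\ge1/2$, then*

$$P_{\mu'}(E)\ge\frac14\exp\Big(-12T\sum_kw_k\psi(\mu'_k-\mu_k)\Big).$$

*Proof.* Let $\mu''_k=\mu'_k$ if $|\mu_k'-\mu_k|\le\varepsilon$, and $\mu_k''=\mu_k$ otherwise. By the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1), data processing, and $\mathrm{kl}(r,r')\le(r-r')^2/(r'(1-r'))$,

$$\mathrm{KL}(P_\mu\|P_{\mu''})\le\tfrac{16}3T\sum_kw_k(\mu''_k-\mu_k)^2.\tag{12}$$

Fix an output $o$. Its probability depends only on the first $N_k(o)$ entries of each row $k$. As a function of the mean $r$ of one such entry, this probability is $(1-r)\alpha_0+r\alpha_1$. Privacy gives $|\alpha_1-\alpha_0|\le(e^\varepsilon-1)\min\{\alpha_0,\alpha_1\}$, and $e^\varepsilon-1\le2\varepsilon$. Replacing $r$ by $r'$ therefore changes the probability by a factor of at most $e^{2\varepsilon|r-r'|}$. Changing the entries one at a time, we get

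$$P_{\mu''}(o)\le P_{\mu'}(o)\exp\Big(2\varepsilon\sum_kN_k(o)|\mu_k'-\mu''_k|\Big).$$

Take logarithms, average under $P_\mu$, and add (12). This gives $\mathrm{KL}(P_\mu\|P_{\mu'})\le6T\sum_kw_k\psi(\mu_k'-\mu_k)$. The lemma follows from $\mathrm{KL}(P_\mu\|P_{\mu'})\ge P_\mu(E)\log(1/P_{\mu'}(E))-\log2$. ∎

The second lemma converts the absence of a cheap scheme into a perturbation that is hard to detect.

**Lemma F.2.** *Suppose the arm set has an intercept and $H_S(x)>0$. For every probability vector $w$ there is $u=(\mathbf a_k^\top\boldsymbol\theta)_{k\in[K]}$ such that*

$$\max_{i,j\in S}(u_i-u_j)=x,\qquad\min_ku_k\le0\le\max_ku_k,\qquad\sum_kw_k\psi(u_k)\le\frac2{H_S(x)}.$$

*Proof.* Put $h=H_S(x)/2$ and

$$\mathcal F=\Big\{f:\sum_kw_kf_k^2\le hx^2,\ \|f\|_\infty\le h\varepsilon x\Big\}.$$

No scheme for $S$ has cost at most $h$. So, for some $i,j\in S$, the vector $\mathbf a_i-\mathbf a_j$ lies outside $\{\sum_kw_kf_k\mathbf a_k:f\in\mathcal F\}$. This set is compact and convex and contains $0$. Strict separation and rescaling give $\boldsymbol\theta$ such that

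$$u_i-u_j=x\qquad\text{and}\qquad\sum_kw_kf_ku_k<x\ \text{ for all }f\in\mathcal F .$$

Let $R=h\sum_kw_k\psi(u_k)$, and let $\bar u_k$ be $u_k$ clipped to $[-\varepsilon,\varepsilon]$. Then $\bar u_k^2\le\bar u_ku_k=\psi(u_k)$. If $R\ge1$, the vector $f=hx\bar u/R$ belongs to $\mathcal F$ and has $\sum_kw_kf_ku_k=x$, a contradiction. Hence $R<1$.

Shrink $u$ until the first condition holds. If all entries have the same strict sign, use the intercept to subtract the entry of smallest absolute value from each of them. Neither operation increases any $|u_k|$. ∎

*Proof of Theorem 4.8(a).* Let $w$ be the expected allocation when all means equal $1/2$. Take $u$ from Lemma F.2 with $S=[K]$ and $x=\Delta$. Then $\|u\|_\infty\le\Delta$, so $\mu^\pm=\frac12\mathbf 1\pm2u$ are linear instances with means in $[1/4,3/4]$.

The gaps of any arm under $\mu^+$ and $\mu^-$ sum to $2\Delta$. Hence the two events $E_\pm=\{\hat I_T\text{ has gap at least }\Delta\text{ under }\mu^\pm\}$ cover all outputs. One of them has probability at least $1/2$ when all means equal $1/2$. Apply Lemma F.1 to it, using $\sum_kw_k\psi(2u_k)\le8/H(\Delta)$. ∎

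*Proof of Theorem 4.8(b).* Let $w$ be the expected allocation under $v$, and let $x$ attain $H^\circ(v)$. Take $u$ from Lemma F.2 with $S=S(x)$, and put

$$\gamma=\max_{k\ne i^*}\frac{|u_k-u_{i^*}|}{\Delta_k}.$$

Some $k\in S(x)$ has $|u_k-u_{i^*}|\ge x/2$, so $\gamma\ge1/2$. Let $j$ attain $\gamma$, and choose the sign in $u'=\pm2u/\gamma$ so that $u'_j-u'_{i^*}=2\Delta_j$.

Then $|u'_k-u'_{i^*}|\le2\Delta_k\le1/10$ for every $k$. Since $\min_k u_k'\le0\le\max_k u_k'$, we get $\|u'\|_\infty\le1/5$. Thus $\mu'=\mu+u'$ lies in $[1/4,3/4]^K$, and $\mu'_j-\mu'_{i^*}=\Delta_j\ge\Delta_{(2)}$. Apply Lemma F.1 to the event $\{\hat I_T=i^*\}$, using $\sum_kw_k\psi(u'_k)\le32/H^\circ(v)$. ∎

*Proof of Theorem 4.9.* We use the notation of Appendix D. For $r\in[m]$, let $v_{r,\Delta}$ be the Bernoulli instance with means $\frac12+2\Delta z_r\in[1/4,3/4]$. Its best arm is $e_r$. Every other arm has $|z_r|\le1/2$, so $v_{r,\Delta}\in\mathcal P_\Delta$.

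Run the policy with all means equal to $1/2$. Let $\omega_\ell$ be the expected fraction of pulls spent on level $\ell$. At least $m-1\ge m/2$ indices $r$ satisfy $\mathbb P(\hat I_T\ne e_r)\ge1/2$. Average (8) over these indices and apply Lemma F.1. With $\tau=\Delta/\varepsilon$, some $r$ satisfies

$$\mathbb P_{v_{r,\Delta}}(\hat I_T\ne i^*)\ge\frac14\exp\Big(-96T\Delta^2\sum_{\ell=0}^J\frac{\omega_\ell}{\Gamma_\ell\max\{1,\tau/2^\ell\}}\Big).\tag{13}$$

The sum is at most $1/g(\tau)$, which proves (a).

For (b), we have $q=m^{2/3}$ and $\Gamma_\ell=m2^{\ell/2}$. Take $\Delta=2^j\varepsilon\le1/8$ with $0\le j\le J$. The sum in (13) equals

$$\frac1{\Gamma_j}\sum_\ell\omega_\ell\,2^{-|j-\ell|/2}.$$

The weights $\omega_\ell$ do not depend on $j$, and $\sum_j2^{-|j-\ell|/2}\le6$ for every $\ell$. So for some $j$, the sum in (13) is at most $6/((J+1)\Gamma_j)$.

By (2) and Theorem 4.4(b), $H^\star(v_{r,\Delta})\le H(\Delta)\le C\Gamma_j/\Delta^2$. Since $J+1\ge c\log d$, substitution in (13) proves (b). ∎
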